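# A One-Inequality Proof of Diagonal Optimality for RLT Relaxations over Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract** *We revisit a theorem of Selvi, den Hertog and Wiesemann on the Reformulation-Linearization Technique (RLT) over the probability simplex: for objectives with a monotone lifting, the RLT relaxation has an optimal solution whose matrix variable is diagonal. We replace their iterative proof with a single application of the inequality $2ab\le a^2+b^2$. The same application shows that the usual semidefinite constraint does not tighten the relaxation. The reduction to diagonal matrices needs no regularity assumption. The existence of an optimal solution does need one: we prove it under upper semicontinuity, which is weaker than the continuity used in the original proof, and we show by example that concavity alone is not enough.*

**Keywords** Reformulation-Linearization Technique · Global Optimization · Graph Laplacians

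## 1 Introduction

This note concerns convex relaxations of the problem

$$
\sup_{x\in\Delta_n}\ f(x)+g(x),\qquad \Delta_n=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n x_i=1\Big\},\tag{1}
$$

in which $g:\mathbb R^n\to\mathbb R$ is concave but $f:\mathbb R^n\to\mathbb R$ need not be.

The Reformulation-Linearization Technique (RLT) goes back to work on binary quadratic programs [1] and was later adapted to continuous problems [8]. It multiplies the constraints in pairs and substitutes a matrix variable $X$ for $xx^\top$. Adding the linear matrix inequality (LMI) $X\succeq xx^\top$ gives the RLT/SDP relaxation [2].

Selvi, den Hertog and Wiesemann [7, Theorem 1] discovered that one may take $X=\operatorname{diag}(x)$ in the RLT relaxation of (1) when $f$ has a *monotone lifting*. Their proof, the only one we know of, starts from an optimal solution and constructs a perturbation that moves one pair of off-diagonal entries to the diagonal. It checks that the perturbation is positive semidefinite and preserves feasibility, repeats the step, counts non-zero entries to obtain termination, and identifies the final matrix. A separate probabilistic argument then disposes of the LMI [7, Corollary 2].

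We instead compare an arbitrary feasible $X$ with $\operatorname{diag}(x)$ directly. The comparison takes one line and needs no perturbation, iteration or termination argument. The statement about the LMI is its special case $X=xx^\top$.

The theorem as worded in [7] needs one correction. Its proof infers continuity of the objective from concavity, an inference that can fail on the boundary of the domain. Example 1 below shows that the relaxation may then have no optimal solution at all. We obtain a diagonal optimal solution *whenever any optimal solution exists*, and we prove existence under upper semicontinuity. Our result thus covers every instance for which the original conclusion is true.

The inequality that we use is classical. It expresses that a weighted graph Laplacian is positive semidefinite [9, Proposition 1], and bounding a quadratic form by row and column sums is the idea behind Schur's test [6]. The closest earlier work is [7] itself. Each perturbation there corresponds to one symmetric pair of terms in our sum, and the proof of [7, Theorem 3] remarks that $\operatorname{diag}(x)\succeq X$ can be derived along the lines of the iterative argument. Our contribution is to prove this relation directly and to deduce the other results from it. In related work, Qiu and Yıldırım [4, Proposition 3.3] determine the vertices of the RLT polytope, and Bomze et al. [3, Lemma 4.1] prove $\operatorname{diag}(x)\succeq xx^\top$ by scaling and an eigenvalue computation. Our proof relies on none of these results.

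Section 2 contains the proof, and Section 3 gives two examples. Appendix A applies the same inequality to the other feasible regions considered in [7].

**Notation.** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The relation $X\ge0$ is entrywise, whereas $X\succeq Y$ means that $z^\top Xz\ge z^\top Yz$ for all $z$. The symbols $\mathbf 1$, $e_i$ and $\operatorname{diag}(x)$ stand for the all-ones vector, the $i$-th unit vector and the diagonal matrix with diagonal $x$.

## 2 Diagonal RLT Solutions over Simplices

We first recall the class of objectives introduced in [7].

**Definition 1** A *monotone lifting* of $f$ is a concave function $f':\mathbb S^n\times\mathbb R^n_+\to\mathbb R$ such that, for every $x\in\mathbb R^n_+$, we have $f'(xx^\top,x)=f(x)$ and

$$
X'\succeq X\quad\Longrightarrow\quad f'(X',x)\ge f'(X,x).
$$

Given such a lifting, the RLT relaxation of (1) is

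$$
\sup_{(X,x)\in\mathcal F_n} f'(X,x)+g(x),\qquad 
\mathcal F_n=\{(X,x)\in\mathbb S^n\times\Delta_n:\ X\ge0,\ X\mathbf 1=x\}.\tag{2}
$$

For every $x\in\Delta_n$, the matrices $\operatorname{diag}(x)$ and $xx^\top$ are symmetric and non-negative with row sums $x$. Hence $(\operatorname{diag}(x),x)$ and $(xx^\top,x)$ both lie in $\mathcal F_n$. Restricting (2) to points of the first kind gives

$$
\sup_{x\in\Delta_n}\ f'(\operatorname{diag}(x),x)+g(x).\tag{3}
$$

**Theorem 1** *Let $f'$ be a monotone lifting of $f$.*

*(i) Every $(X,x)\in\mathcal F_n$ satisfies $\operatorname{diag}(x)\succeq X$. Problems (2) and (3) have the same supremum, and if $(X^\star,x^\star)$ is optimal in (2), then so is $(\operatorname{diag}(x^\star),x^\star)$.*

*(ii) If the objective of (3) is upper semicontinuous on $\Delta_n$, in particular if the objective of (2) is continuous on $\mathcal F_n$, then (2) has an optimal solution with $X^\star=\operatorname{diag}(x^\star)$.*

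*Proof* Let $(X,x)\in\mathcal F_n$ and $z\in\mathbb R^n$. As $X$ is non-negative with row and column sums $x$,

$$
z^\top Xz=\sum_{i,j}X_{ij}\,z_iz_j\ \le\ \sum_{i,j}X_{ij}\,\frac{z_i^2+z_j^2}{2}=\sum_i x_iz_i^2=z^\top\operatorname{diag}(x)\,z.\tag{4}
$$

Thus $\operatorname{diag}(x)\succeq X$, and by monotonicity the feasible point $(\operatorname{diag}(x),x)$ is at least as good as $(X,x)$. This proves (i). In (ii), the objective of (3) attains its maximum over the compact set $\Delta_n$ at some $x^\star$, and $(\operatorname{diag}(x^\star),x^\star)$ is optimal in (2) by (i). $\square$

The proof does not use the concavity of $f'$ or $g$. It also remains valid if these functions take the value $-\infty$, as logarithmic barriers do.

Since a finite concave function $g$ on $\mathbb R^n$ is continuous, the hypothesis of (ii) holds whenever $f'$ is upper semicontinuous. This includes the liftings generated from the basic examples in [7, Proposition 1]. Those start from affine functions and closed perspectives of concave functions, which are upper semicontinuous [5, §8]. They are then combined through non-negative sums, continuous non-decreasing transformations, affine substitutions and finite minima, all of which preserve upper semicontinuity.

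The comparison with RLT/SDP requires no further calculation.

**Corollary 1** *Every $x\in\Delta_n$ satisfies $\operatorname{diag}(x)\succeq xx^\top$. Hence, if $f'$ is a monotone lifting of $f$, adding the LMI $X\succeq xx^\top$ does not change the supremum in (2).*

*Proof* Apply (4) to $(xx^\top,x)\in\mathcal F_n$. The LMI therefore removes none of the points $(\operatorname{diag}(x),x)$, and these points determine the supremum by Theorem 1(i). $\square$

## 3 Illustrative Examples

Neither example is needed for the proof above. The first shows that the hypothesis of Theorem 1(ii) cannot be dropped, even if problem (1) is linear.

**Example 1** Take $n=3$, $f=0$ and $g(x)=-x_3$. With the concave function $s(X,x)=X_{11}-x_1^2$, define

$$
f'(X,x)=\begin{cases}s(X,x)&\text{if }x_3>0,\\ \min\{s(X,x),0\}&\text{if }x_3=0.\end{cases}
$$

This function vanishes when $X=xx^\top$, and it is monotone because $X'\succeq X$ implies $X'_{11}\ge X_{11}$. To check concavity, consider a convex combination, with positive weights, of two points of $\mathbb S^3\times\mathbb R^3_+$. If the combination has $x_3>0$, then $f'=s$ there, and the concavity inequality follows from that for $s$ because $s\ge f'$ everywhere. Otherwise both points have $x_3=0$, and it follows from the concavity of $\min\{s,0\}$. Thus $f'$ is a monotone lifting of $f$.

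On $\mathcal F_3$ we have $s\le x_1-x_1^2\le\frac14$. The objective of (2) is therefore at most $\frac14-x_3$ if $x_3>0$, and at most $0$ if $x_3=0$. For $0<\varepsilon\le\frac12$, it equals $\frac14-\varepsilon$ at $x=(\frac12,\frac12-\varepsilon,\varepsilon)$ and $X=\operatorname{diag}(x)$. The supremum is thus $\frac14$, and it is not attained.

The second example shows that (4), the only calculation in our proof, is itself a special case of diagonal optimality. Every proof of the theorem therefore establishes it, at least implicitly.

**Example 2** Fix $z\in\mathbb R^n$ and take $f(x)=(z^\top x)^2$, the monotone lifting $f'(X,x)=z^\top Xz$, and $g(x)=-\sum_i x_iz_i^2$. The objective of (2) vanishes at every point $(\operatorname{diag}(x),x)$. Such a point is therefore optimal if and only if (4) holds throughout $\mathcal F_n$.

## A Theoretical Extensions

The results below are due to [7, Appendix A]. We derive them from (4), in a form that does not presuppose attainment.

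### A.1 Products of Two Simplices

The RLT relaxation over $\Delta_{n_1}\times\Delta_{n_2}$ maximizes $f'(W,w)+g(w)$ over

$$
W=\begin{pmatrix}X&Z\\ Z^\top&Y\end{pmatrix},\qquad w=\begin{pmatrix}x\\ y\end{pmatrix},
$$

subject to $(X,x)\in\mathcal F_{n_1}$, $(Y,y)\in\mathcal F_{n_2}$, $Z\ge0$, $Z\mathbf 1=x$ and $Z^\top\mathbf 1=y$.

**Theorem 2** *Let $f'$ be a monotone lifting, let $(W,w)$ be feasible, and obtain $\widehat W$ from $W$ by replacing $X$ and $Y$ with $\operatorname{diag}(x)$ and $\operatorname{diag}(y)$. Then $(\widehat W,w)$ is feasible, is at least as good as $(W,w)$, and satisfies $\widehat W\succeq ww^\top$. In particular, the RLT and RLT/SDP relaxations have the same supremum.*

*Proof* The new diagonal blocks are feasible and $Z$ is unchanged. By (4), the block diagonal matrix $\widehat W-W$ is positive semidefinite, so the objective does not decrease. Now let $V$ have one column $\binom{e_i}{e_j}$ for each pair $(i,j)$, and list the entries $Z_{ij}$ in the same order in a vector $\lambda\in\Delta_{n_1n_2}$. Then $w=V\lambda$, and Corollary 1 gives

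$$
\widehat W=V\operatorname{diag}(\lambda)V^\top\succeq V\lambda\lambda^\top V^\top=ww^\top.\qquad\square
$$

### A.2 Linear Constraints

Let $P=\{x\in\mathbb R^n: a_i^\top x\le b_i,\ i=1,\dots,m\}$ be a non-empty polytope whose vertices $v_1,\dots,v_p$ form the columns of $V$. The RLT/SDP relaxation over $P$ maximizes $f'(X,x)+g(x)$ subject to $x\in P$, $X\succeq xx^\top$ and

$$
a_i^\top Xa_j-(b_ia_j+b_ja_i)^\top x+b_ib_j\ge0\qquad\forall i,j.\tag{5}
$$

Substituting $x=V\lambda$ and applying RLT over $\Delta_p$ leads instead to

$$
\sup_{(\Lambda,\lambda)\in\mathcal F_p} f'(V\Lambda V^\top,V\lambda)+g(V\lambda).\tag{6}
$$

**Theorem 3** *If $f':\mathbb S^n\times P\to\mathbb R$ is non-decreasing in its first argument with respect to $\succeq$, then the supremum in (6) is at most that of the RLT/SDP relaxation over $P$.*

*Proof* Given $(\Lambda,\lambda)\in\mathcal F_p$, put $x=V\lambda\in P$ and $X=V\operatorname{diag}(\lambda)V^\top$, as in [7]. Inequality (4) gives $X\succeq V\Lambda V^\top$, so the objective value of $(X,x)$ is at least that of $(\Lambda,\lambda)$. Corollary 1 gives $X\succeq xx^\top$. Finally, the left-hand side of (5) equals

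$$
\sum_{\ell=1}^p\lambda_\ell\,(b_i-a_i^\top v_\ell)(b_j-a_j^\top v_\ell),
$$

in which every factor is non-negative. $\square$

This factorization replaces the four cases on the signs of $b_i$ and $b_j$ in [7].

### A.3 Nonlinear Constraints

Suppose that (2) has additional constraints $f_k'(X,x)+g_k(x)\ge0$, where each $f'_k$ is a monotone lifting. By (4), replacing $X$ with $\operatorname{diag}(x)$ decreases neither the objective nor any of these left-hand sides. Imposing $X=\operatorname{diag}(x)$ thus leaves the supremum unchanged, and by Corollary 1 so does imposing the LMI. If the supremum is attained, it is attained with $X=\operatorname{diag}(x)$.
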